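# The Value of Transfer in Multi-Armed Bandits: A Zero–One Law for Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit agent can often inspect the logs of agents whose sensors or actuators differ from its own. Logs that do not identify its expected rewards still yield causal bounds, which greatly reduce regret on favorable instances. We ask what share of the total cost of learning such logs remove. We answer this for every causal diagram and every family of source experiments, when the model is drawn from a continuous prior and the non-intervened causes of the reward take at least three values. With horizon $T$ and $n$ samples per experiment, an arm $b$ contributes $\kappa_b\log_+^2(T/n)$ to the optimal Bayes regret if do-calculus identifies its reward. Otherwise it contributes $\kappa_b\log^2T$, exactly as if there were no source data, even when $n=\infty$. For an agent with a fixed actuator, the share of regret removed by unlimited data therefore tends to one in identifiable tasks and to zero in all others. The proof rests on a strengthening of the completeness of do-calculus: at almost every model in which two arms tie, a non-identifiable arm can be moved past its rival without changing the rival's reward or any source distribution.

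## Keywords

Causal Bounds; Identifiability; Bayes Regret; Transfer Learning

## 1. INTRODUCTION

Transfer learning aims to lower the cost of exploration by reusing the experience of other agents. With unobserved confounders, that experience may or may not determine the rewards of the target agent. Do-calculus decides which is the case [15, 12, 7].

Zhang and Bareinboim [16] showed that a negative verdict does not make the experience useless. In three non-identifiable tasks they derived bounds on the rewards and used them to truncate the indices of kl-UCB. An arm whose upper bound is below the optimal reward is then drawn only $O(\log\log T)$ times. Later work refined the algorithms and covered contexts, selection bias and estimated bounds [14, 6, 5]; see [2] for a survey. These guarantees concern a given instance or a given list of bounds. They do not say how much of the cost of learning lies on the instances where bounds help, or whether a better use of the data would remove more of it.

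Bayes regret measures this total cost. Without source data, Lai [9] showed that it grows as $\log^2T$, with a constant determined by the prior density of ties between the best two arms (see also [1, 8]). His theorem assumes a regular conditional density for each mean given the others. A causal diagram can destroy this property, and so can conditioning on source data. Classical non-identifiability does not fill the gap, because it supplies only one pair of indistinguishable models. We need indistinguishable models near almost every tie, and the ties themselves have measure zero.

Our contributions are as follows.

1. We find the leading term of the optimal Bayes regret for any diagram, source experiments, target interventions and source sample size (Theorem 1). To first order, do-calculus is complete for transfer: only identifiable arms benefit.
2. We prove that non-identifiability holds at almost every tie, in a direction that leaves the competing arm unchanged (Theorem 2).
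3. We show that the truncated index of [16], with Lai's exploration rate, attains the optimum without knowing the prior. It does so after discarding the bounds of all non-identifiable arms.

These results are compatible with the gains in [16], which are of order $\log T$ and can be large at practical horizons. They show that no method turns such gains into a fixed share of the Bayes regret.

## 2. PRELIMINARIES

We write $D(S)$ for the domain of a set of variables and $\log_+=\max(\log,0)$. The letter $C_0$ denotes a finite constant that may change from line to line and never depends on $T$, $n$ or the policy.

### 2.1 Multi-Armed Bandits.

There are $K\ge2$ arms with Bernoulli rewards of means $\mu_b$. The agent observes only the reward of the arm it draws. Put
$$\mu^*=\max_b\mu_b,\qquad \Delta_b=\mu^*-\mu_b,\qquad \sigma^2=\mu^*(1-\mu^*).$$
If arm $b$ is drawn $N_b$ times in $T$ rounds, the regret is $R_T=\sum_b\Delta_b\mathbb E[N_b]$. The Bernoulli divergence is denoted by $KL(\cdot,\cdot)$.

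We use three standard facts. The first is the maximal Chernoff bound: empirical means $\hat\mu_m$ of Bernoulli($\mu$) samples satisfy
$$\mathbb P\big(\exists m\ge m_0:\ \hat\mu_m<\mu,\ KL(\hat\mu_m,\mu)\ge x\big)\le e^{-m_0x}.\tag{1}$$
Second, under a fixed policy, the divergence between the trajectory laws for means $\mu$ and $\mu'$ is $\sum_c\mathbb E_\mu[N_c]KL(\mu_c,\mu_c')$ [10, Lemma 15.1]. Third, two laws at divergence $\mathcal D$ satisfy $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathcal D}$ for every event $E$ [10, Theorem 14.2].

### 2.2 Structural Causal Model.

A causal diagram $G$ is a DAG on observed variables $V$ and independent latent roots $U$, all with finite domains. A model consists of a probability vector for each latent variable and a table $k_W(w\mid pa_W,u_W)$ for each $W\in V$. Omitting the last entry of every row identifies the model with a point $\theta$ of a polytope $\Theta\subset\mathbb R^d$. We also evaluate polynomials at $\theta\notin\Theta$. Rows then sum to one but may have negative entries, and marginalization identities remain valid.

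For $S\subseteq V$, let
$$Q[S]=\sum_uP(u)\prod_{W\in S}k_W(w\mid pa_W,u_W),$$
a function of $S$ and its observed parents. Then $P(v\mid do(z))=Q[V\setminus Z]$.

Join two observed variables when they share a latent parent. The *c-components* of $S$ are the connected components of this graph restricted to $S$. We call $S$ *c-connected* if it has exactly one. A *sink* of $S$ is a member with no child in $S$. By [15],
$$Q[S]=\prod_{C\text{ a c-component of }S}Q[C],\qquad \sum_{D(J)}Q[S]=Q[S\setminus J]\tag{2}$$
for every set $J$ of sinks. If $Q[S]$ is positive, each factor $Q[C]$ is obtained from it by sums, products and quotients.

DEFINITION 1 (REACHABLE SETS). *$\mathcal R(S)$ is the smallest family that contains the c-components of $S$ and, for each member $C$ and each set $J$ of sinks of $C$, contains the c-components of $C\setminus J$.*

Thus $\mathcal R(S)$ is the union of the families $\mathcal R(C)$ over the c-components $C$ of $S$. Moreover, $C\in\mathcal R(S)$ implies $\mathcal R(C)\subseteq\mathcal R(S)$.

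## 3. THE VALUE OF SOURCE DATA

The reward is a binary variable $Y\in V$. The arms are distinct interventions $do(X_b=x_b)$ with $Y\notin X_b$, and the sets $X_b$ may differ. Let $A_b$ consist of $Y$ and its observed ancestors in $G-X_b$. As in [11], we take interventions to be minimal: every variable in $X_b$ has a child in $A_b$. Then
$$\mu_b(\theta)=\sum_{D(A_b)}y\,Q[A_b]\Big|_{X_b=x_b}.$$

The sources are a family $\mathcal Z$ of subsets of $V$, with $Z=\emptyset$ representing passive observation. For every $Z\in\mathcal Z$ and $z\in D(Z)$, the target agent receives $n$ independent samples from $P(v\mid do(z))$. When $n=\infty$ it receives the distributions themselves. Let $\mathcal I=\bigcup_{Z\in\mathcal Z}\mathcal R(V\setminus Z)$.

DEFINITION 2 (IDENTIFIABLE ARM). *Arm $b$ is identifiable if every c-component of $A_b$ belongs to $\mathcal I$.*

In that case $\mu_b$ is a function $F_b$ of the source probabilities, and $F_b$ is smooth on positive arrays. This is the complete criterion for identification by do-calculus [12, 7]. Its necessity also follows from Theorem 2 below.

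The model is drawn from a prior density $\pi$ that is bounded and continuous on the interior of $\Theta$. Uniform priors and Dirichlet priors with parameters at least one are examples. Define
$$B(T,n)=\inf\ \mathbb E_\pi[R_T(\theta)],$$
where the infimum is over all policies that know $G$, $\pi$, $T$ and the source data. Let $B_0(T)$ be the same quantity without sources.

ASSUMPTION 1. *(i) Every variable other than $Y$ that lies in some $A_b$ has at least three values. (ii) Every latent variable has at least $N_0$ states, where $N_0$ depends only on $G$ and the observed domains.*

The number $N_0$ is fixed in Lemma 4. Part (ii) expresses that confounding is unrestricted, since sufficiently many latent states represent every discrete causal model [17]. Section 6 shows that (i) cannot be dropped in general. Assumption 1 is in force unless stated otherwise.

THEOREM 1. *The limits*
$$\kappa_b=\lim_{s\downarrow0}\frac1{2s}\,\mathbb E_\pi\big[\sigma^2\,\mathbb I\{0<\Delta_b\le s\}\big]$$
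*exist and are finite. Their sum $\kappa$ is positive if $\pi>0$ on the interior of $\Theta$. Let $n_b=n$ if arm $b$ is identifiable, and $n_b=1$ otherwise. Then, uniformly in $n\in\{1,2,\dots,\infty\}$,*
$$B(T,n)=\sum_b\kappa_b\log_+^2(T/n_b)+o(\log^2T).\tag{3}$$

The constants $\kappa_b$ do not depend on the sources. Taking no sources gives $B_0(T)=(\kappa+o(1))\log^2T$, and hence the following law.

COROLLARY 1 (ZERO–ONE LAW). *Suppose that all arms intervene on the same set $X$ and that $\pi>0$. Then*
$$\lim_{T\to\infty}\frac{B(T,\infty)}{B_0(T)}=\begin{cases}0&\text{if }\mathbb E[Y\mid do(x)]\text{ is identifiable},\\1&\text{otherwise.}\end{cases}$$
*With $n=\lceil T^\alpha\rceil$ samples, $0\le\alpha\le1$, the two limits are $(1-\alpha)^2$ and $1$.*

Table 1 lists the consequences for the tasks of [16].

| Task | Source | Target | ID | Leading term of $B(T,n)$ |
|---|---|---|---|---|
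| I | $P(x,y)$, unconfounded | $\mathbb E[Y\mid do(x)]$ | ✓ | $\kappa\log_+^2(T/n)$ |
| 1 | $P(x,y)$, confounded | $\mathbb E[Y\mid do(x)]$ | ✗ | $\kappa\log^2T$ |
| 2 | $P(x,y\mid do(z))$ | $\mathbb E[Y\mid do(x)]$ | ✗ | $\kappa\log^2T$ |
| 3 | $P(z,y\mid do(x))$ | $\mathbb E[Y\mid do(z)]$ | ✗ | $\kappa\log^2T$ |

Table 1: Optimal Bayes regret. In each row, the leading term without source data is $\kappa\log^2T$.

## 4. THE GEOMETRY OF TIES

Fix arms $a\ne b$. Write $\theta=(\omega,\beta)$, where $\beta$ lists the probabilities of $Y=1$ given each configuration of its observed and latent parents. Let $P_a(\omega)$ be the law of this configuration under arm $a$, and put $\delta=P_a-P_b$. The gap is the polynomial
$$g_{ab}=\mu_a-\mu_b=\langle\delta(\omega),\beta\rangle .$$
A *tie* is a point of $\mathbb R^d$ at which $g_{ab}=0$. This section shows that a polynomial which is nonzero at one tie is nonzero at almost all of them.

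LEMMA 1. *The function $1/\|\delta(\omega)\|$ is integrable over every bounded box of real parameters.*

PROOF. We begin with a one-step estimate. Suppose that $W$ has at least three values and
$$\delta'(r,w)=e(r,w)+\sum_sc(s,r)\,k_W(w\mid s,r),\tag{4}$$
where $s$ ranges over configurations of some parents of $W$, and $c,e$ do not involve the table of $W$. Choose $(s,r)$ maximizing $|c(s,r)|$, and let $x_1,x_2$ be two free entries of the row it selects. If $c\neq0$, two entries of $\delta'$ have the form $c(s,r)(x_i-x_i^\circ)$, with $x_i^\circ$ not involving that row. The integral of $1/\|x-x^\circ\|$ over a square is bounded uniformly in $x^\circ$. Integrating over the table of $W$ therefore gives $\int\|\delta'\|^{-1}\le C_0\|c\|^{-1}$.

Fix a topological order, and let $W_0$ be the last variable that the two arms treat differently. By symmetry assume $W_0\in X_a$. The sets $A_a$ and $A_b$ have the same members after $W_0$; call them $W_1,\dots,W_m=Y$, in order. By minimality, $W_0$ is a parent of one of them.

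For $0\le i<m$, let $S_i$ be the set of observed and latent parents of $W_{i+1},\dots,W_m$, excluding these variables themselves. Then $W_i\in S_i$. Let $\delta^i$ be the difference between the laws of $S_i$ under the two arms, so that $\delta^{m-1}=\delta$.

For $i\ge1$, we have $S_i\subseteq S_{i-1}\cup\{W_i\}$. All parents of $W_i$ lie in $S_{i-1}$, and every member of $S_{i-1}\setminus S_i$ is such a parent. Hence $\delta^i$ has the form (4) with $W=W_i$, $c=\delta^{i-1}$ and $e=0$. It remains to treat $\delta^0$.

- **Case 1.** $W_0\in X_b$. The arms give $W_0$ different values. The two laws of $S_0$ then have disjoint supports and total mass one, so $\|\delta^0\|\ge1/C_0$.
- **Case 2.** $W_0\notin X_b$. Then $W_0\in A_b$, and $\delta^0$ has the form (4) with $W=W_0$. Here $e$ is the law of $S_0$ under $a$, and $-c$ is the joint law under $b$ of $S_0\setminus\{W_0\}$ and the parents of $W_0$. The latter has total mass one, so $\|c\|\ge1/C_0$. □

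Extend $\pi$ by zero outside the interior of $\Theta$. Define the *tie measure* by
$$\tau_{ab}(\varphi)=\int\frac{d\omega}{\|\delta(\omega)\|}\int_{\delta(\omega)^\perp}(\varphi\pi)(\omega,\beta)\,d\beta .$$
It is finite by Lemma 1, and $\tau_{ab}=\tau_{ba}$.

LEMMA 2. *(i) Let $\varphi$ be bounded, measurable and continuous $\tau_{ab}$-almost everywhere. The image of $\varphi\pi$ under $g_{ab}$ has a bounded density that tends to $\tau_{ab}(\varphi)$ at zero. Uniformly in $\rho\in[0,1]$,*
$$\mathbb E_\pi\Big[\varphi\,\mathbb I\{0<g_{ab}\le\rho\}\frac{2\log_+(Tg_{ab}^2)}{g_{ab}}\Big]=\frac{\tau_{ab}(\varphi)}2\log_+^2(T\rho^2)+o(\log^2T).\tag{5}$$

*(ii) The polynomial $g_{ab}$ is irreducible. Every polynomial that it does not divide is nonzero $\tau_{ab}$-almost everywhere. In particular, this holds for every polynomial that is nonzero at one tie.*

PROOF. (i) The density at $s$ is
$$\int\frac{d\omega}{\|\delta\|}\int_{\delta^\perp}(\varphi\pi)\big(\omega,\beta+s\delta/\|\delta\|^2\big)\,d\beta .$$
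The entries of $\delta$ sum to zero, so $\delta^\perp$ passes through the center of the cube of admissible $\beta$. It therefore meets the boundary of the cube in a relatively null set. Lemma 1 and dominated convergence give boundedness and the limit.

For (5), use $\int_0^\rho2\log_+(Ts^2)\,ds/s=\frac12\log_+^2(T\rho^2)$. For any fixed $s_0>0$, the range $s\ge s_0$ contributes only $O(\log T)$, so the density may be replaced by its limit.

(ii) By Lemma 1, $\delta\not\equiv0$. Since $g_{ab}$ is linear in $\beta$, a proper factorization would give a nonconstant $f(\omega)$ dividing every entry of $\delta$. These entries have degree at most one in each coordinate, and so does $f$. Hence $f$ has a real zero with nonzero gradient. Near that zero $\|\delta\|\le C_0|f|$ and $1/|f|$ is not integrable, contradicting Lemma 1.

Now let $q$ be a polynomial with $\tau_{ab}\{q=0\}>0$. Choose $j$ with $\delta_j\not\equiv0$. Division in $\beta_j$ gives $\delta_j^kq=q_1g_{ab}+q_0$ for some $k$, with $q_0$ free of $\beta_j$. Under $\tau_{ab}$, the coordinates other than $\beta_j$ have an absolutely continuous law. Thus $q_0$ vanishes on a set of positive Lebesgue measure, and $q_0\equiv0$. Since $g_{ab}$ is irreducible and does not divide $\delta_j$, it divides $q$. □

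## 5. NON-IDENTIFIABILITY AT ALMOST EVERY TIE

THEOREM 2. *Let $a\ne b$. In a neighborhood of $\tau_{ab}$-almost every model there is a smooth vector field $\xi$ with $\xi\mu_a=0$ and $\xi\mu_b=1$. If $b$ is not identifiable, $\xi$ can be chosen so that every source distribution is constant along its flow.*

The proof uses three lemmas. The first adapts the nested parameterization of Evans and Richardson [4] to all c-connected sets. The second follows the idea of Evans [3] of differentiating at the uniform distribution.

For c-connected $S$, let $H_S$ be the space of functions of $S$ and its observed parents that sum to zero over each sink of $S$. Let $M_W$ denote uniform averaging over $W$, and define
$$t_S(\theta)=\prod_{W\text{ a sink of }S}(I-M_W)\,Q[S]\ \in H_S .$$
Together these form a polynomial map $t:\mathbb R^d\to H=\bigoplus_SH_S$.

LEMMA 3. *Every $Q[S]$ can be written as a polynomial in the coordinates $t_C$, $C\in\mathcal R(S)$. If $C$ is a c-component of $S$, the derivative of this polynomial in a direction $\psi\in H_C$ is $\psi\,Q[S\setminus C]$.*

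PROOF. For c-connected $S$, expanding the definition and using (2) gives
$$Q[S]=t_S-\sum_{J\ne\emptyset}\frac{(-1)^{|J|}}{|D(J)|}\,Q[S\setminus J],$$
where $J$ runs over sets of sinks. For other $S$, use the product in (2). Both claims follow by induction on $|S|$. □

The source distributions thus depend only on the $t_S$ with $S\in\mathcal I$. For a c-component $C$ of $A_b$, the derivative of $\mu_b$ in the direction $\psi\in H_C$ is
$$\ell_b^C(\psi)=\sum_{D(A_b)}y\,\psi\,Q[A_b\setminus C]\Big|_{X_b=x_b}.$$
For fixed $\psi$, this is a polynomial in $\theta$ that does not involve the tables of $C$.

LEMMA 4. *If $N_0$ is large enough, the differential of $t$ is onto $H$ at $\tau_{ab}$-almost every model.*

PROOF. Consider products $\Psi=\prod_{W\in S}\psi_W(w,pa_W)$ in which each $\psi_W$ sums to zero over $w$. They lie in $H_S$, because a sink occurs only in its own factor.

They also span $H_S$. Fix a configuration $c$ and values $c'_W\ne c_W$, and take
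$$\psi_W=\big(\mathbb I\{w=c_W\}-\mathbb I\{w=c_W'\}\big)\,\mathbb I\{pa_W\text{ agrees with }c\}.$$
Every argument other than a sink is pinned to $c$ by the factor of one of its children. So $\Psi$ is the indicator of that event times $\prod_{\text{sinks}}(\mathbb I\{w=c_W\}-\mathbb I\{w=c'_W\})$, and such functions span $H_S$.

List finitely many products $\Psi_j=\prod_{W\in S_j}\psi_{j,W}$ that span all the spaces $H_S$. For each $j$, choose a rooted spanning tree of the c-connected set $S_j$. Give each edge of each tree its own independent fair sign, carried by a latent parent shared by its endpoints. Take $N_0$ large enough to store these signs, and give any spare states probability zero. Let $\eta_{j,W}$ be the product of the signs at $W$ in tree $j$. Set
$$k_W=\frac1{|D(W)|}\Big(1+\sum_{j:\,W\in S_j}\lambda_{j,W}\,\eta_{j,W}\,\psi_{j,W}\Big),$$
where $\lambda_{j,W}$ is a free parameter $\lambda_j$ at the root and equals $1$ elsewhere. Negative entries are allowed.

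For $S'\subseteq S_j$, the mean of $\prod_{W\in S'}\eta_{j,W}$ is one if $S'$ is empty or equals $S_j$, and zero otherwise. Expanding the product of tables gives
$$Q[S]=\frac1{|D(S)|}\Big(1+\sum_{j:\,S_j\subseteq S}\lambda_j\Psi_j+O(\|\lambda\|^2)\Big).$$
At $\lambda=0$ every arm has mean $1/2$, so this point is a tie. There, $\partial t/\partial\lambda_j$ has component $\Psi_j/|D(S_j)|$ in $H_{S_j}$, and its other nonzero components belong to strict supersets of $S_j$. By downward induction on $|S|$, the image of $dt$ contains every $H_S$. Apply Lemma 2(ii) to a nonzero maximal minor of $dt$. □

LEMMA 5. *The following hold $\tau_{ab}$-almost everywhere.*

1. *For $c\in\{a,b\}$ and every c-component $C$ of $A_c$, we have $\ell_c^C\ne0$.*
2. *If $C$ is a c-component of both $A_a$ and $A_b$, then $\ell_a^C$ and $\ell_b^C$ are linearly independent.*
3. *No third arm has mean $\mu_a$.*

PROOF. The claims are symmetric in $a$ and $b$, so take $W_0\in X_a$ as in Lemma 1. We build deterministic models that ignore the latent variables.

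For each variable in $(A_a\cup A_b)\setminus\{Y\}$, designate three values as *levels* $0,1,2$. At most one of the two arms fixes this variable; if one does, let the value it assigns be level $2$. Every other value of every variable also has level $2$, with one exception: if $W_0\in X_b$, the value that $b$ assigns to it has level $1$.

Each variable in $(A_a\cup A_b)\setminus\{Y\}$ outputs the minimum level of its observed parents, where the empty minimum is $2$. If $W_0\in A_b$, its output is capped at $1$. For a chosen $j\in\{1,2\}$, let $Y=1$ exactly when the minimum level of its observed parents is $j$. All remaining variables are constant.

The minimum at $Y$ is $2$ under arm $a$. It is $1$ under arm $b$, since $W_0$ then has level $1$ and reaches $Y$ through $A_b$. Therefore $(\mu_a,\mu_b)=(0,1)$ for $j=1$, and $(\mu_a,\mu_b)=(1,0)$ for $j=2$.

To *silence* a variable is to replace its table $k_W$ by the table $k_W^0$ of the constant $0$. Silencing any member of $A_c$ makes $\mu_c=0$, while silencing other variables leaves $\mu_c$ unchanged. Let
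$$\psi=\prod_{W\in C}(k_W-k_W^0)\in H_C .$$
Expanding this product shows that $\ell_c^C(\psi)$ equals the value of $\mu_c$ before silencing, whenever $C$ is a c-component of $A_c$.

*Claim 1.* Choose $j$ so that $\mu_c=1$, and silence all of $C$. Both means are now zero, so the model is a tie. We still have $\ell_c^C(\psi)=1$, because this polynomial does not involve the tables of $C$. Apply Lemma 2(ii).

*Claim 2.* Take $j=1$, so that $(\ell_a^C(\psi),\ell_b^C(\psi))=(0,1)$. Form $\psi'$ in the same way after capping at $1$ the minimum computed by one member of $C$. The minimum at $Y$ is then $1$ under both arms, so $(\ell_a^C(\psi'),\ell_b^C(\psi'))=(1,1)$. The determinant of these two pairs remains nonzero at the tie obtained by silencing $C$. Apply Lemma 2(ii).

*Claim 3.* Suppose that it fails for a third arm $c$. By Lemma 2(ii), $g_{ab}$ divides the irreducible polynomial $g_{ac}$, so $g_{ac}=\lambda g_{ab}$ for a constant $\lambda\ne0$. In the deterministic model with $j=1$ we get $\lambda=\mu_c\in\{0,1\}$. Hence $\lambda=1$ and $g_{bc}\equiv0$, which contradicts Lemma 1. □

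PROOF (**Proof of Theorem 2**). The $\beta$-gradients of $\mu_a$ and $\mu_b$ are $P_a$ and $P_b$. Almost everywhere these are distinct probability vectors, hence linearly independent. This gives the first assertion.

Suppose that $b$ is not identifiable, and work near a model at which Lemmas 4 and 5 apply. Let $H'=\bigoplus_{S\notin\mathcal I}H_S$. Directions in $H'$ preserve all sources, by Lemma 3. Since $dt$ has a smooth local right inverse, it suffices to find a smoothly varying direction in $H'$ that moves $\mu_b$ and fixes $\mu_a$. Choose a c-component $C\notin\mathcal I$ of $A_b$.

- **Case 1.** $C\notin\mathcal R(A_a)$. Then $\mu_a$ does not involve $t_C$, and Lemma 5(1) supplies a direction in $H_C$ that moves $\mu_b$.

Otherwise $C\in\mathcal R(C')$ for a c-component $C'$ of $A_a$. We have $C'\notin\mathcal I$, since $C'\in\mathcal I$ would imply $C\in\mathcal I$.

- **Case 2.** $C'\notin\mathcal R(A_b)$. By Lemma 5(1), a direction in $H_{C'}$ moves $\mu_a$ and fixes $\mu_b$, and a direction in $H_C$ moves $\mu_b$. A combination of the two cancels the change in $\mu_a$.
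- **Case 3.** $C'\in\mathcal R(A_b)$. Then $C\subseteq C'\subseteq A_b$ with $C'$ c-connected, so $C'=C$. Lemma 5(2) supplies the direction.

In each case the normalized direction solves a nonsingular linear system with polynomial coefficients, so it is locally smooth. □

## 6. MULTI-ARMED BANDITS WITH SOURCE DATA

Let $\chi_{ab}=\mathbb I\{\max(\mu_a,\mu_b)=\mu^*\}$. By Lemma 5(3), this function is continuous $\tau_{ab}$-almost everywhere. Exact ties have prior probability zero, so almost surely
$$\mathbb I\{0<\Delta_b\le s\}=\sum_{a\ne b}\chi_{ab}\,\mathbb I\{0<g_{ab}\le s\}.$$
Lemma 2(i) now shows that $\kappa_b$ exists and equals
$$\kappa_b=\tfrac12\sum_{a\ne b}\tau_{ab}(\sigma^2\chi_{ab}).\tag{6}$$

Algorithm 1 combines the truncation of [16] with an exploration rate of the kind introduced in [9].

**Algorithm 1:** kl-UCB with bounds on identifiable arms

1. Set $\epsilon=\min\{1/4,(\log T)^{-1/4}\}$ and $r=\sqrt{(\log T)/n}$.
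2. For identifiable $b$, let $h_b$ be the largest value of $\mu_b$ over models whose source probabilities are all within $r$ of the empirical ones. If there is no such model, or if $b$ is not identifiable, set $h_b=1$.
3. Draw each arm once. Thereafter draw an arm maximizing $\min\{h_b,U_b(m)\}$, where $m$ is its current number of draws and
$$U_b(m)=\max\big\{q\in[\hat\mu_{b,m},1]:\ m\,KL(\hat\mu_{b,m},q)\le(1+\epsilon)\log_+(T/m)\big\}.$$

THEOREM 3 (UPPER BOUND). *The Bayes regret of Algorithm 1 is at most the right-hand side of (3), uniformly in $n$.*

We need a finite-time estimate. Its peeling argument is standard; compare [13].

LEMMA 6. *Suppose that $h_c\ge\mu_c$ for all $c$. If $\Delta=\Delta_b>0$, then, given the source data,*
$$\mathbb E[N_b]\le\frac2{\epsilon^3\Delta^2}+\mathbb I\{h_b\ge\mu^*-\epsilon\Delta\}\,\frac{1+\epsilon}{(1-2\epsilon)^2}\cdot\frac{2(\sigma^2+\Delta)\log_+(T\Delta^2)}{\Delta^2}.$$

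PROOF. Let $a$ be optimal, and put $\zeta=\epsilon\Delta$ and $\nu=\mu^*-\zeta$. Let $E$ be the event that $U_a(m)<\nu$ for some $m\le T$. Write $m_j=(1+\epsilon)^j$. If $U_a(m)<\nu$ with $m_j\le m<m_{j+1}$, then $\hat\mu_{a,m}<\nu$ and
$$KL(\hat\mu_{a,m},\mu^*)\ge KL(\hat\mu_{a,m},\nu)+KL(\nu,\mu^*)\ge\frac{\log_+(T/m_{j+1})}{m_j}+2\zeta^2 .$$
We have $m_{j+1}=(1+\epsilon)^2(m_j-m_{j-1})/\epsilon$, so (1) gives
$$T\,\mathbb P(E)\le\sum_{j\ge0}m_{j+1}e^{-2m_j\zeta^2}\le\frac{(1+\epsilon)^2}{\epsilon}\int_0^\infty e^{-2x\zeta^2}dx\le\frac1{\epsilon^3\Delta^2}.$$

Outside $E$, draw number $m+1\ge2$ of arm $b$ requires both $h_b\ge\nu$ and $U_b(m)\ge\nu$. Suppose that
$$m>\max\Big\{\Delta^{-2},\ \frac{(1+\epsilon)\log_+(T\Delta^2)}{KL(\mu_b+\zeta,\nu)}\Big\}.$$
Then $U_b(m)\ge\nu$ forces $\hat\mu_{b,m}>\mu_b+\zeta$. By Hoeffding's inequality, the expected number of such $m$ is at most $1/(2\zeta^2)$.

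Finally, $KL(p,q)=\int_p^q\frac{x-p}{x(1-x)}dx$, and $x(1-x)\le\sigma^2+\Delta$ on $[\mu_b,\mu^*]$. Hence
$$KL(\mu_b+\zeta,\nu)\ge\frac{(1-2\epsilon)^2\Delta^2}{2(\sigma^2+\Delta)}.$$
Add the terms, using $1+\Delta^{-2}+1/(2\zeta^2)\le1/(\epsilon^3\Delta^2)$. □

PROOF (**Proof of Theorem 3**). By Hoeffding's inequality, the true model is among those in step 2 except with probability $O(T^{-2})$. The exceptional event is negligible, and outside it Lemma 6 applies.

Multiply the bound of the lemma by $\Delta$, and recall that the regret due to $b$ is also at most $T\Delta$. The gaps have bounded densities, so
$$\mathbb E_\pi\min\{T\Delta,\,2/(\epsilon^3\Delta)\}=O(\epsilon^{-3}\log T)=o(\log^2T).$$
Replacing $\sigma^2+\Delta$ by $\sigma^2$ costs $O(\log T)$. Up to a factor $1+o(1)$, it remains to bound
$$\mathbb E\Big[\mathbb I\{\Delta>0,\ h_b\ge\mu^*-\epsilon\Delta\}\,\frac{2\sigma^2\log_+(T\Delta^2)}\Delta\Big].\tag{7}$$
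Dropping the condition on $h_b$ and applying (5) and (6) gives $(\kappa_b+o(1))\log^2T$. This settles the non-identifiable arms.

Let $b$ be identifiable and fix $\gamma>0$. Suppose first that all true source probabilities are at least $\gamma$. If $r\le\gamma/4$, every model in step 2 has source probabilities that are at least $\gamma/2$ and within $2r$ of the truth. The function $F_b$ is Lipschitz on such arrays, so $h_b\le\mu_b+L_\gamma r$. Taking $L_\gamma\ge4/\gamma$ makes this valid for all $r$. The indicator in (7) then forces $\Delta\le2L_\gamma r$. By (5), these models contribute at most
$$\kappa_b\log_+^2(4L_\gamma^2Tr^2)+o(\log^2T)=\kappa_b\log_+^2(T/n)+o(\log^2T).$$

For the remaining models, choose a continuous $\varphi_\gamma$ with values in $[0,1]$ that equals one when some source probability is at most $\gamma$, and zero when all are at least $2\gamma$. By (5), they contribute at most $\big(\sum_{a\neq b}\tau_{ab}(\varphi_\gamma)+o(1)\big)\log^2T$. Source probabilities are positive in the interior of $\Theta$, so $\tau_{ab}(\varphi_\gamma)\to0$ as $\gamma\to0$. □

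THEOREM 4 (LOWER BOUND). *The Bayes regret of every policy is at least the right-hand side of (3), uniformly in $n$ and in the policy.*

PROOF. Fix $\epsilon\in(0,1)$ and an ordered pair $a\ne b$.

*Local coordinates.* At $\tau_{ab}$-almost every point with $\chi_{ab}=1$, the model is interior, $\pi$ is positive, all other arms are strictly worse, and Theorem 2 applies. Near such a point, assign coordinates $(z,s)$ to the model reached from a tie $z$ by following $-\xi$ for time $s$. These are smooth coordinates because $\xi g_{ab}=-1$. In them,
$$\mu_a(z,s)=\mu_a(z,0),\qquad\mu_b(z,s)=\mu_a(z,0)-s .$$
Restrict to a relatively compact coordinate box with $|s|<s_0$. Choose it so that $\pi$ is bounded below and every other arm is at least some $\gamma\ge s_0$ below both $a$ and $b$.

*Two models.* For $s>0$, compare $\theta=(z,s)$ with $\theta'=(z,-\epsilon s)$. Arm $a$ is optimal in $\theta$, and arm $b$ is optimal in $\theta'$. We evaluate $\sigma^2$ and the gaps $\Delta_c$ at $\theta$. If $s_0$ is small enough, every arm $c$ satisfies
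$$KL\big(\mu_c(\theta),\mu_c(\theta')\big)\le\frac{(1+\epsilon)^3s}{2\sigma^2}\,\Delta_c .$$
For $c=a$ the left side is zero. For $c=b$ it is asymptotic to $(1+\epsilon)^2s^2/(2\sigma^2)$. For every other arm it is $O(s^2)$, while $\Delta_c\ge\gamma$.

Assume that $s\le n_b^{-1/2}$. If $b$ is not identifiable, the source data have the same law in both models, even for $n=\infty$. If $b$ is identifiable, their divergence is $O(ns^2)=O(1)$. The divergence between the laws of everything the agent sees is therefore
$$\mathcal D\le C_0+\frac{(1+\epsilon)^3s}{2\sigma^2}R_T(\theta).$$
The event $\{N_a\le T/2\}$ costs at least $sT/2$ under $\theta$, and its complement costs at least $\epsilon sT/2$ under $\theta'$. Hence
$$R_T(\theta)+R_T(\theta')\ge\frac{\epsilon sT}4e^{-\mathcal D}.$$

Put
$$L(\theta)=\frac{1-\epsilon}{(1+\epsilon)^3}\cdot\frac{2\sigma^2\log_+(Ts^2)}s .$$
If $Ts^2\ge1$ and $R_T(\theta)<L(\theta)$, the last two inequalities give
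$$R_T(\theta)+R_T(\theta')\ge\frac{\epsilon e^{-C_0}}{4s}(Ts^2)^\epsilon .$$
The ratio of the right side to $L(\theta)$ tends to infinity with $Ts^2$. So for each $\eta>0$ there is an $M$, independent of $T$, $n$ and the policy, such that
$$R_T(\theta)+\eta R_T(\theta')\ge L(\theta)\qquad\text{whenever }\sqrt{M/T}\le s\le n_b^{-1/2}.\tag{8}$$

*Integration.* For each ordered pair, choose a compact set of the points above that carries all but $\epsilon$ of the measure $\sigma^2\chi_{ab}\tau_{ab}$. Cover it by finitely many boxes. Choose continuous $\varphi_j\ge0$, each supported in one box, whose sum is at most one and equals one on the compact set. Integrate (8) against $\varphi_j\pi$ over the stated range, and sum over $j$ and over ordered pairs.

The first terms sum to at most $\mathbb E_\pi R_T$. Indeed, on the region used for $(a,b)$, arm $a$ is best and $b$ is second, so the regions of different pairs are disjoint.

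The second terms sum to at most $\eta C_0\mathbb E_\pi R_T$, with $C_0$ independent of $\eta$. This is because $(z,s)\mapsto(z,-\epsilon s)$ scales volume by $\epsilon$, and the prior density in these coordinates is bounded above and below on each box.

On the right side, the omitted range $s<\sqrt{M/T}$ contributes $O(1)$. By (5) and (6),
$$(1+\eta C_0)\,\mathbb E_\pi R_T\ge\frac{1-\epsilon}{(1+\epsilon)^3}\sum_b(\kappa_b-K\epsilon)\log_+^2(T/n_b)-o(\log^2T).$$
Let $T\to\infty$, then $\eta\to0$, then $\epsilon\to0$. □

PROOF (**Proof of Theorem 1**). In view of (6) and Theorems 3 and 4, only the positivity of $\kappa$ remains. For almost every $\omega$ the vectors $P_c(\omega)$ are distinct, so their convex hull has an edge $[P_a,P_b]$. The vectors $\beta$ for which both endpoints maximize $\langle P_c,\beta\rangle$ form a cone with nonempty interior in $\delta^\perp$. This cone is invariant under adding constant vectors, so it meets the open unit cube in a set of positive relative measure. If $\pi>0$, it follows that $\tau_{ab}(\sigma^2\chi_{ab})>0$ for some pair. □

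**Remark (conditioning on the logs)** Suppose that no arm is identifiable, so that Algorithm 1 ignores the source data. Given these data, consider its posterior expected regret minus that of the best policy. This difference is nonnegative and has mean $o(\log^2T)$. By Markov's inequality it is $o(\log^2T)$ in probability. The negative conclusion thus also holds for a typical realized data set.

**Remark (the three canonical tasks)** In Tasks 1 and 2 of [16], $A_b=\{Y\}$ and $\mathcal I=\{\{X,Y\},\{X\}\}$. No arm is identifiable, and Assumption 1(i) is vacuous for any number of arms.

In Task 3, $Z\to X\to Y$ has one latent parent common to all three variables. Here $A_b=\{X,Y\}$ is a single c-component $C\notin\mathcal I$. Theorem 1 also covers the all-binary version, because Assumption 1(i) was used only in Lemmas 1 and 5, and both can be checked directly. We have
$$\delta(x,u)=P(u)\big(k_X(x\mid0,u)-k_X(x\mid1,u)\big).$$
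For two latent states, $\|\delta\|^{-1}\le|\delta(1,u_1)\delta(1,u_2)|^{-1/2}$, which is locally integrable. The functionals $\ell_z^C(\psi)=\sum_x\psi(z,x,1)$ for $z=0,1$ are independent, and there is no third arm.

**Remark (binary variables)** Assumption 1(i) cannot be removed altogether. Take binary $X\to Y\leftarrow W$ with no latent variables, the uniform prior, source $do(W)$ and arms $do(X=x)$. Neither arm is identifiable. Since $\|\delta\|\ge1$, Lemmas 1 and 2 hold. Without sources, $\xi$ may be taken in the $\beta$-directions, so $B_0(T)\sim\kappa\log^2T$ with $\kappa>0$.

With $n=\infty$, however, the agent knows $\mu_x=\beta_{x0}+qc_x$ up to the single number $q=P(W=1)$, where $c_x=\beta_{x1}-\beta_{x0}$. If $\min_x|c_x|\ge\gamma$, every draw gives an unbiased estimate $(Y-\beta_{x0})/c_x$ of $q$, bounded by $1/\gamma$. By Azuma's inequality, acting greedily on the average of $m$ such estimates errs with probability at most $2e^{-m\gamma^2\Delta^2/C_0}$. The regret is then $O(\min\{T\Delta,1/(\gamma^2\Delta)\})$, with prior mean $O(\gamma^{-2}\log T)$.

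If $\min_x|c_x|<\gamma$, run Algorithm 1. Lemma 2(ii) gives $c_0c_1\ne0$ at almost every tie. By Lemma 6 and (5), this case costs a multiple of $\log^2T$ that vanishes with $\gamma$. Hence $B(T,\infty)=o(\log^2T)$.

## 7. CONCLUSION

We determined the first-order value of source data for bandits on an arbitrary causal diagram, under Assumption 1. For an identifiable arm, $n$ source samples are worth as much as dividing the horizon by $n$. For a non-identifiable arm, no amount of source data changes the leading constant. Most Bayes regret arises near ties, and at almost every tie the sources leave such an arm free to overtake its rival.

Three questions remain open. The first is the exact size of the smaller gain from non-identifying data, which we expect to be of order $\log T$ in Tasks 1 and 2. The second is a classification of diagrams with binary causes of the reward, where the sources can make one arm reveal another. The third is whether a similar law holds when the target agent observes more than the reward, or acts in a Markov decision process.
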